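# Sharp step size threshold for a gradient algorithm with energy and momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AGEM algorithm is energy stable for every step size $\eta$, but its energy may run out before a critical point is reached. This paper determines the largest safe step size as the momentum parameter $\beta$ tends to $1$. For non-convex objectives with bounded derivatives of orders $2,\dots,p+1$, the threshold grows like $(1-\beta)^{-(p-1)/(p+1)}$. For $p=2$ and all odd $p$ we obtain its exact asymptotics, together with the worst-case limit of the energy, from a Favard constant and a scalar ODE. Above the threshold AGEM can stall at a non-critical point, already in one dimension. For a single coercive $C^2$ objective, every step size is safe once $\beta$ is close enough to $1$. We also find the threshold of the same iteration with frozen energy, which shows when the energy variable helps and when it hurts.

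## 1. Introduction

We study the problem $\min_{\theta\in\mathbb R^n}f(\theta)$, where $f$ is smooth, bounded below and possibly non-convex. Choose $c$ so that $F=\sqrt{f+c}\ge F^*>0$. The AGEM algorithm of Liu and Tian [14] has a step size $\eta>0$ and a momentum parameter $\beta\in[0,1)$, and reads

$$
\begin{aligned}
v_k&=\beta v_{k-1}+(1-\beta)\nabla F(\theta_k), &\quad v_{-1}&=0,\\
r_{k+1}&=\frac{r_k}{1+2\eta|v_k|^2}, & r_0&=F_0:=F(\theta_0),\\
\theta_{k+1}&=\theta_k-2\eta r_{k+1}v_k .
\end{aligned}\tag{1.1}
$$

Since $v_k$ is an average of gradients, $\eta$ is the effective learning rate for every $\beta$.

The energy $r_k$ always decreases to a limit $r^*\ge0$. If $r^*>0$, then

$$
\sum_{k\ge0}|v_k|^2=\sum_{k\ge 0}\frac{r_k-r_{k+1}}{2\eta r_{k+1}}\le\frac{F_0}{2\eta r^*},\qquad\text{and hence}\quad \nabla F(\theta_k)\to0. \tag{1.2}
$$

Stability therefore gives convergence whenever the energy does not collapse. Controlling its decay is identified in [14] as a main difficulty for this family of methods. When $\|D^2F\|\le L_1$, the proof of [14, Theorem 3.1] excludes collapse for

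$$
\eta<\frac{2F^*}{L_1F_0^2}. \tag{1.3}
$$

This condition gains nothing from momentum, and it is no weaker than the usual restriction for gradient descent.

The continuous model of [14] suggests that more is true. It is the system $\epsilon\dot v=-v+\nabla F(\theta)$, $\dot r=-2r|v|^2$, $\dot\theta=-2rv$, with $\epsilon=\beta\eta/(1-\beta)$, and it satisfies

$$
\frac{d}{dt}\big(F(\theta)+\epsilon r|v|^2-r\big)=-2\epsilon r|v|^4 . \tag{1.4}
$$

Thus $r\ge F(\theta)$, and the quartic term builds up a reserve of energy. However, this model is derived for $\eta\to0$. Here we find what replaces (1.4) when $\eta$ is fixed or tends to infinity. One new term appears, caused by resonance between the objective and the step length. Its competition with the quartic term decides whether the energy collapses.

**Contributions.** Suppose that $\|D^{j+1}F\|\le L_j$ for $1\le j\le p$.

1. We show that the worst-case step size threshold of AGEM satisfies
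$$
\eta^*(\beta)\sim\frac12\left(\frac{a_p}{\kappa_pL_pF_0^{\,p}}\right)^{\frac2{p+1}}(1-\beta)^{-\frac{p-1}{p+1}}\qquad(\beta\to1) \tag{1.5}
$$
for $p=2$ and all odd $p$. Here $\kappa_p$ is a normalized Favard constant, and $a_p$ is determined by $F^*/F_0$ through a scalar ODE. The same ODE gives the worst-case value of $r^*$. For even $p\ge4$ we prove (1.5) up to an explicit factor, which is below $1.001$ for $p=4$.

2. We identify four derivatives as a critical regularity. As $F^*/F_0\to0$, the constant $a_p$ tends to zero for $p\le2$ and has a positive limit for $p\ge3$.

3. We determine the threshold of the heavy ball method obtained by freezing $r_k$. For odd $p\ge3$ the energy variable strictly enlarges the threshold, whatever the value of $F^*/F_0$. For $p\le2$ it can shrink the threshold by an arbitrarily large factor.

4. Under the hypotheses of [14], namely that $f$ is coercive and $C^2$, we remove the smallness condition on the step size. For every $\eta$ and all $\beta$ close to $1$, the iterates are bounded, $r^*>0$ and $\nabla f(\theta_k)\to0$. For analytic $f$ they have finite length.

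### 1.1. Related works

**Energy-adaptive methods.** The case $\beta=0$ of (1.1) is AEGD [13]. That paper observes a step size threshold numerically and raises the problem of identifying it. Other momentum variants appear in [15, 16], preconditioning in [12], and general energy functions in [3]. These works give sufficient conditions for convergence, either a small step size or a large shift $c$. We are not aware of a condition in this literature that allows $\eta\to\infty$ as $\beta\to1$.

**Optimization with momentum.** For the heavy ball method [20], the standard non-convex condition bounds the effective learning rate by $2/L_1$ [19]. Cycles prevent acceleration on smooth strongly convex functions [4], and the best rate constant on that class is found in [10]. Initialization guarantees are studied in [17].

The closest earlier work is [9]. It uses modified energies of the Verlet scheme to accelerate the heavy ball method on strongly convex objectives with a bounded initial gap and a Lipschitz Hessian or analytic bounds. The idea that extra smoothness lets friction dominate the discretization error is therefore already present there. Our problem is non-convex, the step is driven by the energy variable, and we need the exact size of the error along with objectives that attain it.

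**Long-time integration and quadrature.** Near conservation of energy by symplectic and symmetric schemes is classical [1, 6]. We borrow from [5] the idea of testing a symmetric scheme against the velocity of a smooth curve and recognizing total differences. Favard constants and their extremal functions come from approximation theory [11]. The resonant orbits of Section 6 are related in spirit to the accelerator modes of the standard map [2].

Section 2 sets up the problem and the limit equation, and Section 3 states the main results. Section 4 establishes a discrete energy balance. Sections 5 and 6 treat step sizes below and above the threshold, and Section 7 concludes.

## 2. Problem setup

### 2.1. Admissible step sizes

Fix an integer $p\ge1$ and numbers $L_1,\dots,L_p>0$ and $0<F^*<F_0$. Put $m=F^*/F_0$. Since (1.1) uses $f$ only through $F$, we state the hypotheses for $F$.

**Assumption 2.1.** For some $n\ge1$, the pair $(F,\theta_0)$ satisfies:

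1. $F\in C^{p+1}(\mathbb R^n)$, and $\|D^{j+1}F\|\le L_j$ in operator norm for $1\le j\le p$;
2. $F\ge F^*$ and $F(\theta_0)=F_0$.

We call $\eta$ *admissible* for a given $\beta$ if $\nabla F(\theta_k)\to0$ for every such pair. The scheme has the symmetry

$$
(F,\ \eta,\ \theta_k,\ v_k,\ r_k)\ \longmapsto\ \big(F(\cdot/\ell),\ \ell^2\eta,\ \ell\theta_k,\ v_k/\ell,\ r_k\big), \tag{2.1}
$$

which preserves Assumption 2.1 for $\ell\ge1$. Hence the admissible step sizes form an interval, whose right endpoint we denote by $\eta^*(\beta)$.

By GDM we mean (1.1) with the energy frozen at $r_k\equiv F_0$. This is the heavy ball method for $F$. It has the same symmetry, and we denote its threshold by $\eta^\circ(\beta)$.

Let $\mathcal B_p$ be the $1$-periodic function that equals $B_p(t)/p!$ on $[0,1)$, where $B_p$ is the Bernoulli polynomial. It has mean zero. Set

$$
\kappa_p=\min_{s\in\mathbb R}\int_0^1|\mathcal B_p-s|\,dt,\qquad
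\nu_p=\begin{cases}1,&p=2\text{ or }p\text{ odd},\\[1mm] \kappa_p^{-1}\int_0^1|\mathcal B_p|\,dt,&p\ge4\text{ even}.\end{cases}
$$

The minimum is attained at the median of $\mathcal B_p$, which is $0$ for odd $p$ by symmetry. The number $(2\pi)^p\kappa_p$ is the $p$-th Favard constant. One computes $\kappa_1=\frac14$, $\kappa_2=\frac1{32}$, $\kappa_3=\frac1{192}$ and $\nu_4<1.002$.

We parametrize step sizes by $a>0$:

$$
\eta(a,\beta)=\frac12\left(\frac{a}{\kappa_pL_pF_0^{\,p}}\right)^{\frac2{p+1}}(1-\beta)^{-\frac{p-1}{p+1}}. \tag{2.2}
$$

### 2.2. A limit equation for the energy

For $a\ge0$, $0<r\le1$ and $E\in\mathbb R$, define

$$
G_a(r,E)=\max\Big\{a\,r^pz^{p-1}-\tfrac12z^2\ :\ 0\le z\le2,\ \ \tfrac12rz^2\le \max(E,0)\Big\},
$$

with $z^0=1$. Here $r$ stands for the remaining energy, $z$ for a rescaled speed, and $E$ for the potential plus kinetic energy above the level $F^*$. The two terms being maximized represent the resonant error and the quartic term of (1.4). We solve, for decreasing $r$,

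$$
\mathcal E_a'(r)=1-G_a(r,\mathcal E_a(r)),\qquad \mathcal E_a(1)=1-m. \tag{2.3}
$$

Equivalently,

$$
\mathcal E_a(r)=r-m+\int_r^1G_a(s,\mathcal E_a(s))\,ds. \tag{2.4}
$$

**Proposition 2.2.** *Let $a_p^\circ=(2-2m)^{-(p-1)/2}$.*

1. *Problem (2.3) has a unique solution on $(0,1]$. There is $\varrho(a)\in[0,m]$ such that $\mathcal E_a>0$ on $(\varrho(a),1]$ and $\mathcal E_a<0$ on $(0,\varrho(a))$.*
2. *There is $a_p=a_p(m)\in(0,\infty)$ such that $\varrho(a)>0$ exactly when $a<a_p$. If $a>a_p$, then $\mathcal E_a(r)>r$ for all small $r$.*
3. *We have $a_1=2m$. If $m\le1/6$, then $a_2=\sqrt{10m}$.*
4. *Let $p\ge3$. Then $a_p>a_p^\circ$, and $a_p\to2^{-(p-1)/2}$ as $m\to0$. Moreover $\varrho(a)=m$ whenever $a\le2^{-(p-1)/2}$.*

*Proof.* The function $G_a(r,E)$ is jointly continuous, nonnegative, and bounded for bounded $a$. It is nondecreasing in $a$ and in $E$, and locally Lipschitz in $E>0$. Solutions thus exist on $(0,1]$ and satisfy $\mathcal E_a\ge r-m$. Also, $\mathcal E_a(r)-r$ does not decrease as $r$ decreases.

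(1) For $p=1$ we have $G_a=ar$, so
$$\mathcal E_a(r)=r-m+\tfrac a2(1-r^2).$$
This function is concave and positive at $r=1$, which gives the claim. For $p\ge2$ the solution is unique while it is positive. Since $G_a=0$ for $E\le0$, it continues below a zero $\varrho$ as $r-\varrho$.

Uniqueness implies that solutions depend continuously on $a$ and on the initial value [8]. It also gives, by comparison, that $\mathcal E_a$ is nondecreasing in $a$.

(2) It follows that $\{a:\varrho(a)>0\}$ is a relatively open interval. It contains $0$, since $\varrho(0)=m$.

To see that it is bounded, let $r_1=(1+m)/2$. On $[r_1,1]$ we have $\mathcal E_a\ge(1-m)/2$, so $z=\sqrt{1-m}$ is feasible in the definition of $G_a$. For large $a$, (2.4) then gives $\mathcal E_a(r_1)>r_1$, and so $\varrho(a)=0$.

Finally, $\mathcal E_{a_p}(0+)\ge0$ means that $\int_0^1G_{a_p}(s,\mathcal E_{a_p})\,ds\ge m$. For $a>a_p$ we have $G_a\ge(a/a_p)G_{a_p}$, and therefore $\mathcal E_a(0+)\ge(a/a_p-1)m>0$.

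(3) The value of $a_1$ follows from the formula in (1). For $p=2$ we have $G_a\le a^2r^4/2$, with equality when $z=ar^2$ is feasible. Thus $\mathcal E_a(0+)<0$ if $a^2<10m$. If $a^2=10m$ and $m\le1/6$, this $z$ is feasible along the positive function $r-mr^5$, which therefore solves (2.3).

(4) For $p\ge3$ the expression being maximized is convex in $z^2$, so the maximum occurs at an endpoint. Hence $w=\mathcal E_a/r$ satisfies, as long as $0\le w\le2$,
$$
-rw'=\max\big\{w,\ a\,r^p(2w)^{(p-1)/2}\big\}-1 .
$$
For $a=a_p^\circ$, comparison with a constant gives $w\le1-m$, and then $-rw'\le\max\{1-m,r^p\}-1$. Since $\int_0 dr/r=\infty$, the function $w$ vanishes at some positive $r$. So $a_p^\circ<a_p$.

If $a\le2^{-(p-1)/2}$, then $G_a(r,r-m)=0$, and so $\mathcal E_a=r-m$.

If $a>2^{-(p-1)/2}$, then $G_a(1,1)>0$. Choose $s\in(0,\frac12)$ such that $G_a\ge s$ for $r\ge1-s$ and $E\ge1-2s$. For $m<s^2$, (2.4) gives $\mathcal E_a(1-s)>1-s$, so that $a_p\le a$. ∎

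## 3. The step size threshold

**Theorem 3.1 (AGEM).** *Fix $a>0$ and run (1.1) with $\eta=\eta(a,\beta)$. Let $\underline r(\beta)$ be the infimum of $r^*$ over all pairs satisfying Assumption 2.1.*

1. *Worst-case energy:*
$$
F_0\,\varrho(\nu_pa)\le\liminf_{\beta\to1}\underline r(\beta)\le\limsup_{\beta\to1}\underline r(\beta)\le F_0\,\varrho(a).
$$
2. *Convergence: if $\nu_pa<a_p$, then $\eta(a,\beta)$ is admissible for all $\beta$ close to $1$.*
3. *Collapse: if $a>a_p$, then for all $\beta$ close to $1$ there is a coercive $F\in C^\infty(\mathbb R)$, satisfying Assumption 2.1 with $\min F=F^*$, such that $r_k\to0$ and $\theta_k$ converges to a non-critical point $\theta_\infty$. The gap $F(\theta_\infty)-F^*$ stays bounded away from zero as $\beta\to1$.*

*Consequently,*
$$
\nu_p^{-\frac2{p+1}}\le\liminf_{\beta\to1}\frac{\eta^*(\beta)}{\eta(a_p,\beta)}\le\limsup_{\beta\to1}\frac{\eta^*(\beta)}{\eta(a_p,\beta)}\le1. \tag{3.1}
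$$

**Remark 3.2.** By Proposition 2.2, the first three cases are as follows.

| $p$ | asymptotics of $\eta^*(\beta)$ | range |
|---|---|---|
| $1$ | $4F^*/(L_1F_0^2)$ | all $m$ |
| $2$ | $\big(1280\,F^*/(L_2^2F_0^5)\big)^{1/3}(1-\beta)^{-1/3}$ | $m\le1/6$ |
| $3$ | $\big(48\,a_3/(L_3F_0^3)\big)^{1/2}(1-\beta)^{-1/2}$ | all $m$, with $a_3>\frac12$ and $a_3\to\frac12$ as $m\to0$ |

With only a Hessian bound, the limit $\beta\to1$ improves (1.3) by exactly a factor of $2$. With a bounded third derivative the threshold diverges. From the fourth derivative on, its leading constant no longer degenerates with $F^*$, because the error is then at least quartic in the speed and the quartic term of (1.4) absorbs it.

**Theorem 3.3 (Frozen energy).** *Run GDM with $\eta=\eta(a,\beta)$. For all $\beta$ close to $1$:*

1. *if $\nu_pa<a_p^\circ$, this step size is admissible;*
2. *if $a>a_p^\circ$, there is a coercive $F\in C^\infty(\mathbb R)$ satisfying Assumption 2.1 for which $F(\theta_k)\to\infty$ and $F'(\theta_k)\not\to0$.*

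*Thus (3.1) holds with $\eta^\circ$ and $a_p^\circ$ in place of $\eta^*$ and $a_p$.*

**Remark 3.4.** When $\nu_p=1$, the two theorems give
$$\eta^*(\beta)/\eta^\circ(\beta)\to(a_p/a_p^\circ)^{2/(p+1)}.$$
For odd $p\ge3$ this limit exceeds $1$ for every $m$. For $p=1$ it equals $2m$, and for $p=2$ it tends to $0$ with $m$.

The extremal objectives above depend on $\beta$. For a single objective, no condition on the constant in front of the power of $1-\beta$ is needed.

**Theorem 3.5 (Arbitrary step sizes).** *Let $f\in C^{p+1}(\mathbb R^n)$ be coercive, let $F^*=\min F>0$, and fix $\theta_0$. For any $\Lambda>0$ and $\zeta\in(0,F^*)$ there is $\beta_0<1$ such that, whenever*
$$
\beta_0<\beta<1,\qquad 0<\eta\le\Lambda(1-\beta)^{-\frac{p-1}{p+1}},
$$
*the iterates of (1.1) have the following properties.*

1. *$F(\theta_k)\le r_k+\zeta$ for all $k$. In particular, $\theta_k$ is bounded and $r^*\ge F^*-\zeta$.*
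2. *$\nabla f(\theta_k)\to0$, and $\sum_k|v_k|^2\le F_0/\big(2\eta(F^*-\zeta)\big)$.*
3. *If $f$ is real analytic, then $\sum_k|\theta_{k+1}-\theta_k|<\infty$, and $\theta_k$ converges to a critical point.*

For $p=1$ this covers every fixed $\eta$. For $f\in C^\infty$ it covers $\eta\le(1-\beta)^{-\alpha}$ with any $\alpha<1$.

## 4. Discrete energy balance

### 4.1. Rescaling and interpolation

Replacing $(F,v,r,\eta,L_j)$ by $(F/F_0,\,v/F_0,\,r/F_0,\,\eta F_0^2,\,L_j/F_0)$ changes neither $\theta_k$ nor $a$. From now on we assume $F_0=1$ and $F^*=m$. Put
$$
\delta=1-\beta,\qquad h=\sqrt{2\eta\delta},\qquad u_k=-\frac h\delta v_k,\qquad g_k=\nabla F(\theta_k).
$$
With $\iota=1$ for AGEM and $\iota=0$ for GDM, the iteration becomes

$$
u_k=(1-\delta)u_{k-1}-hg_k,\qquad r_k-r_{k+1}=\iota\,\delta\, r_{k+1}|u_k|^2,\qquad \theta_{k+1}=\theta_k+hr_{k+1}u_k, \tag{4.1}
$$

with $u_{-1}=0$ and $r_0=1$. The choice $\eta=\eta(a,\beta)$ means that

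$$
\kappa_pL_p\,h^{p+1}=a\,\delta. \tag{4.2}
$$

So $\beta\to1$ corresponds to $h\to0$, and $\delta=O(h^2)$. We write $\Delta$ for the forward difference in $k$.

We now join the iterates by a smooth curve. Let $q=p+1$, and let $P_k$ be the polynomial of degree at most $2q$ with $P_k(j)=\theta_j$ for $|j-k|\le q$. Fix $\chi\in C_c^\infty(-\frac34,\frac34)$ with $\sum_k\chi(t-k)=1$, and set
$$
x(t)=\sum_k\chi(t-k)P_k(t),\qquad t\ge q+1 .
$$
Then $x=P_k$ near $t=k$. In particular $x(k)=\theta_k$, and $x'(k)$ is a central difference:

$$
x'(k)=\sum_{i=0}^{q-1}w_i\,(\Delta\theta_{k+i}+\Delta\theta_{k-1-i}),\qquad\sum_{i=0}^{q-1}w_i=\frac12, \tag{4.3}
$$

with weights depending only on $p$. Moreover,

$$
|x^{(j)}(t)|\le C_p\max_{|k-t|\le q+1}|\Delta^j\theta_k|,\qquad 1\le j\le p+2. \tag{4.4}
$$

To prove (4.4), subtract from the data the polynomial of degree less than $j$ that matches the first $j$ relevant nodes. The construction reproduces this polynomial, and the remaining data are bounded by a constant times the $j$-th differences.

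We will also use the Euler–Maclaurin formula. For $\psi\in C^p$ and integers $k_0<N$, it states that

$$
\int_{k_0}^N\psi\,dt=\sum_{k=k_0}^{N-1}\psi(k)-\sum_{i=1}^p\frac{B_i(0)}{i!}\Big[\psi^{(i-1)}\Big]_{k_0}^N+(-1)^p\int_{k_0}^N\mathcal B_p\,\psi^{(p)}\,dt. \tag{4.5}
$$

### 4.2. The balance law

Define
$$
Q_k=F(\theta_k)+\tfrac12r_k|u_k|^2,\qquad S_N=\delta\sum_{k<N}|u_k|^2 .
$$

**Lemma 4.1.** *There are $C,h_0>0$, depending only on $p,a,L_1,\dots,L_p$, with the following property. Let Assumption 2.1, (4.1) and (4.2) hold with $h\le h_0$. Let $N\ge1$, and suppose that $|u_k|\le2$ and $F(\theta_k)\le2$ for $0\le k<N$. Then*

$$
Q_N\le1-\delta\sum_{k<N}r_{k+1}|u_k|^2\Big(1+\frac\iota2|u_k|^2-\nu_pa\,r_k^p|u_k|^{p-1}\Big)+Ch(1+S_N). \tag{4.6}
$$

*If $D^{p+1}F$ has a nondecreasing modulus of continuity $\omega$, the term containing $\nu_pa$ may be omitted, provided that $Ch$ is replaced by $C(h+\omega(Ch))$.*

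The constants depend neither on $N$ nor on the dimension.

*Proof.* Put $\sigma_k=|u_k|+|g_k|$.

**Step 1: Basic bounds.** Since $F\ge0$ and $\|D^2F\|\le L_1$, we have $|\nabla F|^2\le2L_1F$. Hence $\sigma_k\le C$ for $k<N$. From (4.1),
$$|\Delta u_k|+|\Delta g_k|\le Ch\sigma_k.$$
So $\sigma_k$ changes by at most a factor of $2$ over any fixed number of steps, once $h$ is small. We use this without comment for shifted indices, including those slightly beyond $N$.

Also $Q_0=1+O(h^2)$ and $\Delta Q_k=O(h)$. We may therefore discard a fixed number $k_0=k_0(p)$ of initial steps and assume $N>k_0$.

The cross term $J_k=\langle g_k,u_k\rangle$ satisfies

$$
\Delta J_k=-\langle g_{k+1},\delta u_k+hg_{k+1}\rangle+\langle\Delta g_k,u_k\rangle\le-\frac h2|g_{k+1}|^2+Ch|u_k|^2. \tag{4.7}
$$

Summing and multiplying by $\delta/h\le1$, we obtain

$$
\delta\sum_{k<N}\sigma_k^2\le C(1+S_N). \tag{4.8}
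$$

An error of size $O(h\delta\sigma_k^2)=O(h^{p+2}\sigma_k^2)$ per step is thus absorbed by the last term of (4.6).

**Step 2: Regularity of the curve.** We claim that

$$
|x^{(j)}(t)|\le Ch^j\sigma_k\qquad\text{for } 1\le j\le p+2,\quad |t-k|\le1,\quad k_0\le k\le N. \tag{4.9}
$$

Suppose that $|\Delta^iu_k|\le Ch^i\sigma_k$ and $|\Delta^ir_k|\le Ch^i$ for $0\le i\le j$. This is clear for $j=0$. The discrete Leibniz rule, applied to $\Delta\theta_k=hr_{k+1}u_k$, together with (4.4), gives (4.9) up to order $j+1$.

If $j\le p$, the chain rule for $g(t)=\nabla F(x(t))$ now gives $|\Delta^jg_k|\le Ch^j\sigma_k$. Applying $\Delta^j$ to the first two equations of (4.1) yields the hypothesis for $j+1$. The induction ends at $j=p+1$, which proves (4.9).

In particular, on $[k,k+1]$ we have $|g(t)|\le C\sigma_k$ and $x'(t)=hr_{k+1}u_k+O(h^2\sigma_k)$.

Apply (4.5) to $\psi=\frac d{dt}F(x(t))$. The boundary terms are $O(h)$, so

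$$
F(\theta_N)-F(\theta_{k_0})=\sum_{k=k_0}^{N-1}\langle g_k,x'(k)\rangle+(-1)^p\int_{k_0}^N\mathcal B_p\,\psi^{(p)}\,dt+O(h). \tag{4.10}
$$

**Step 3: The sum in (4.10).** Let
$$\bar u_k=\sum_iw_i(u_{k+i}+u_{k-1-i})=u_k+O(h\sigma_k).$$
Since $\Delta r_k=O(\delta)$, (4.3) gives $x'(k)=hr_k\bar u_k+O(h\delta\sigma_k)$. Using $hg_k=-(u_k-u_{k-1})-\delta u_{k-1}$, we find
$$
\langle g_k,x'(k)\rangle=-r_k\langle u_k-u_{k-1},\bar u_k\rangle-\delta r_{k+1}|u_k|^2+O(h\delta\sigma_k^2).
$$
Define
$$
T_k=\sum_{i=0}^{q-1}w_i\Big(\sum_{j=k-1-i}^{k-1}\langle u_j,u_{j+i}\rangle-\sum_{j=k-1-i}^{k-2}\langle u_j,u_{j+i+1}\rangle\Big).
$$
Direct subtraction gives the exact identity $\Delta T_k=\langle u_k-u_{k-1},\bar u_k\rangle$. The two inner sums have $i+1$ and $i$ terms, so $T_k=\frac12|u_k|^2+O(h)$.

Now write $r_k\Delta T_k=\Delta(r_kT_k)+(r_k-r_{k+1})T_{k+1}$ and use the second equation of (4.1). This yields

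$$
\langle g_k,x'(k)\rangle=-\Delta(r_kT_k)-\delta r_{k+1}|u_k|^2\Big(1+\frac\iota2|u_k|^2\Big)+O(h\delta\sigma_k^2). \tag{4.11}
$$

**Step 4: The integral in (4.10).** By the chain rule, $\psi^{(p)}=M+W$, where
$$M=D^{p+1}F(x)[x',\dots,x'].$$
The remainder $W$ is a linear combination of terms $D^iF(x)[x^{(j_1)},\dots,x^{(j_i)}]$ with $1\le i\le p$ and $j_1+\dots+j_i=p+1$.

The function $W$ is $C^1$. Each term of $W'$ has total order $p+2$. It either contains at least two derivatives of $x$ as factors or equals $\langle g,x^{(p+2)}\rangle$. Thus $|W'|\le Ch^{p+2}\sigma_k^2$ on $[k,k+1]$. Since $\mathcal B_p$ has mean zero,
$$
\int_k^{k+1}\mathcal B_pW\,dt=O(h\delta\sigma_k^2).
$$
For the main term, (4.2) gives, on $[k,k+1]$,

$$
|M|\le L_p|x'|^{p+1}\le\frac{a\delta}{\kappa_p}\,r_{k+1}r_k^p|u_k|^{p+1}+Ch\delta\sigma_k^2. \tag{4.12}
$$

If $p\ne2$, then $\int_0^1|\mathcal B_p|=\nu_p\kappa_p$, and (4.6) follows from (4.8) and (4.10)–(4.12).

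If $D^{p+1}F$ has modulus $\omega$, the oscillation of $M$ on $[k,k+1]$ is at most $C(h+\omega(Ch))\delta\sigma_k^2$. Using again that $\mathcal B_p$ has mean zero proves the last assertion of the lemma, for every $p$.

**Step 5: The case $p=2$.** It suffices to show that $\int_{k_0}^NM\,dt=O(h(1+S_N))$, since we may then subtract the median from $\mathcal B_2$ before applying (4.12). Because $\int_{k_0}^N\psi''\,dt=O(h)$, it is enough to prove the same bound for the integral of
$$
W=3\langle g',x''\rangle+\langle g,x'''\rangle=\langle g,x''\rangle'+2\langle g',x''\rangle .
$$
The first term on the right integrates to $O(h^2)$. On $[k,k+1]$, (4.1) and (4.9) give
$$x''=\Delta^2\theta_k+O(h^3\sigma_k)=-h^2r_k\,g+O(h^3\sigma_k).$$
Consequently,
$$
2\int_k^{k+1}\langle g',x''\rangle\,dt=-h^2r_k\,\Delta|g_k|^2+O(h^4\sigma_k^2).
$$
Since $r_k$ is monotone and $g_k$ is bounded, summation by parts shows that the first terms add up to $O(h^2)$. The errors are controlled by (4.8), as $h^4=O(h\delta)$. ∎

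## 5. Convergence below the threshold

### 5.1. Lower bound on the energy

We prove the first inequality of Theorem 3.1(1). Together with (1.2), it implies part (2).

Put $\bar a=\nu_pa$. We may assume $\varrho(\bar a)>0$. Fix $0<\rho<\varrho(\bar a)$. By Proposition 2.2(1) and continuous dependence, there are $\zeta>0$ and a solution $Y$ of
$$
Y'=1-G_{\bar a}(r,Y),\qquad Y(1)=1-m+\zeta,
$$
with $Y(\rho)<0$. Since $Y'\le1$, we have $Y(r)<r$ on $[\rho,1]$. Choose $\rho'>\rho$ such that $Y<0$ on $[\rho,\rho']$.

We show by induction that, for all small $h$ and all $k$,

$$
r_k\ge\rho,\qquad Q_k-m\le Y(r_k). \tag{5.1}
$$

This holds for $k=0$, because $Q_0=1+O(h^2)$. Suppose that it holds for $k<N$. As $F\ge m$, for these $k$ we have
$$
0\le\tfrac12r_k|u_k|^2\le Y(r_k)<r_k,\qquad F(\theta_k)\le2 .
$$
Thus $|u_k|\le\sqrt2$, and $z=|u_k|$ is feasible in the definition of $G_{\bar a}(r_k,Y(r_k))$. Also $r_{N-1}>\rho'$, so $r_N\ge\rho'/(1+2\delta)\ge\rho$. It follows that
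$$S_N=\sum_{k<N}\frac{r_k-r_{k+1}}{r_{k+1}}\le\frac1\rho.$$
Lemma 4.1 with $\iota=1$ now gives
$$
Q_N-m\le1-m-\sum_{k<N}(r_k-r_{k+1})\,Y'(r_k)+Ch(1+1/\rho).
$$
The sum is a Riemann sum, with mesh at most $2\delta$, of a fixed continuous function on $[\rho,1]$. The right side therefore equals $Y(r_N)-\zeta+o(1)$ as $h\to0$, uniformly in $N$ and $F$. This closes the induction.

Hence $\liminf_{\beta\to1}\underline r(\beta)\ge\rho$, and we let $\rho\uparrow\varrho(\bar a)$. ∎

### 5.2. Proof of Theorem 3.3(1)

Choose $\zeta\in(0,m)$ with $\nu_pa\,(2(1-m+\zeta))^{(p-1)/2}\le1-\zeta$. We have $Q_0\le1+\zeta$ for small $h$. If $Q_k\le1+\zeta$ for $k<N$, then $|u_k|^2\le2(1-m+\zeta)$, and Lemma 4.1 with $\iota=0$ gives
$$
Q_N\le1-\zeta S_N+Ch(1+S_N)\le1+\zeta-\tfrac\zeta2S_N
$$
for small $h$. By induction this holds for all $N$. Since $Q_N\ge m$, the sums $S_N$ are bounded. Hence $u_k\to0$, and $g_k\to0$ by (4.1). ∎

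### 5.3. Proof of Theorem 3.5

If $F(\theta_0)=F^*$, the iterates are constant. Otherwise we normalize $F_0=1$, so that $\zeta<m<1$.

(1) Let $\tilde F=\varphi\circ F$, where $\varphi$ is smooth and nondecreasing, equals the identity on $(-\infty,2]$, and is constant on $[3,\infty)$. By coercivity, $\tilde F$ is constant outside a compact set. It thus satisfies Assumption 2.1 for suitable $L_j$, and $D^{p+1}\tilde F$ has a modulus of continuity $\omega$.

Choose $a$ so that $\eta(a,\beta)$ is the upper bound on $\eta$ in the theorem. The symmetry (2.1) with $\ell\ge1$ preserves the bounds $L_j$ and the modulus $\omega$. We may therefore assume that $\eta=\eta(a,\beta)$.

Repeat the induction of Section 5.1 for $\tilde F$, with $Y(r)=r-m+\zeta$ and $0<\rho<m-\zeta$, using the last assertion of Lemma 4.1. It gives $\tilde F(\theta_k)\le Q_k\le r_k+\zeta<2$ for all $k$. So the iterates stay in the open set where $\tilde F=F<2$, and they coincide with the iterates for $F$.

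(2) This follows from (1), (1.2) and $\nabla f=2F\nabla F$.

(3) We use a cross term in the manner of [7]. Let $k\to\infty$ with $h$ fixed. Since $\sigma_k\to0$ and $r_k\to r^*$, the trapezoidal rule gives
$$
\Delta F(\theta_k)=\tfrac12hr^*\langle g_k+g_{k+1},u_k\rangle+o(\sigma_k^2).
$$
By (4.1), $h(g_k+g_{k+1})=(1-\delta)u_{k-1}-\delta u_k-u_{k+1}$. Therefore $H_k=F(\theta_k)+\frac12r^*\langle u_{k-1},u_k\rangle$ satisfies, for large $k$,
$$
\Delta H_k=-\tfrac12\delta r^*\langle u_{k-1}+u_k,u_k\rangle+o(\sigma_k^2)\le-\delta r^*|u_k|^2+Ch\delta\sigma_k^2 .
$$
Set $V_k=H_k+\mu(\delta/h)J_k$. Recall that $r^*\ge m-\zeta$. Choosing first $\mu>0$ and then $h$ small, we obtain from (4.7) that
$$\Delta V_k\le-c_0\delta\sigma_k^2$$
for some $c_0>0$ and all large $k$. Also $V_k=F(\theta_k)+O(\sigma_k^2)$. Hence $V_k$ and $F(\theta_k)$ have a common limit $V_\infty$.

The Łojasiewicz inequality [18], applied on the compact set of cluster points, provides $\alpha\in(0,\frac12]$ with $|F(\theta_k)-V_\infty|^{1-\alpha}\le C'|g_k|$ for large $k$. Thus $(V_k-V_\infty)^{1-\alpha}\le C''\sigma_k$. Concavity of $s\mapsto s^\alpha$ then gives
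$$
\sigma_k\le C'''\big((V_k-V_\infty)^\alpha-(V_{k+1}-V_\infty)^\alpha\big).
$$
So $\sum_k\sigma_k<\infty$, and $|\Delta\theta_k|\le h\sigma_k$ finishes the proof. ∎

## 6. Failure above the threshold

We now construct objectives on the line for which (4.6) is asymptotically attained, with $a$ in place of $\nu_pa$. We first prescribe the gradients that the algorithm will see. We then add to $F'$ an oscillation that vanishes at every iterate but has positive mean.

### 6.1. Realizing a prescribed motion

Fix $0<a'<a$ and $T,z_0,z_1>0$. Let $U,\lambda\in C^\infty[0,\infty)$ satisfy:

- $U>0$ on $(0,\infty)$ and $0\le\lambda\le1$;
- $U(\tau)=z_0(1-e^{-\tau})$ and $\lambda=0$ near $\tau=0$;
- $U=z_1$ and $\lambda=1-\iota$ on a neighborhood of $[T,\infty)$.

Define $R$ by $R'=-\iota U^2R$ and $R(0)=1$, and put

$$
\Phi(\tau)=1-\tfrac12R(\tau)U(\tau)^2-\int_0^\tau RU^2\Big(1+\frac\iota2U^2-a'\lambda R^pU^{p-1}\Big)ds. \tag{6.1}
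$$

**Lemma 6.1.** *Suppose that $\Phi>m$ on $[0,T]$. If $\iota=0$, suppose also that $a'z_1^{p-1}>1$. Then, for all small $h$, there is a coercive $F\in C^\infty(\mathbb R)$, satisfying Assumption 2.1 with $\theta_0=0$, for which (4.1)–(4.2) behaves as follows.*

1. *If $\iota=1$, then $\min F=m$ and $r^*\le R(T)+O(\delta)$. If in addition $\Phi(T)-R(T)>m$, then $r_k\to0$ and $\theta_k\to\theta_\infty$, where*
$$F'(\theta_\infty)\ne0,\qquad F(\theta_\infty)=\Phi(T)-R(T)+O(\delta).$$
2. *If $\iota=0$, then $F(\theta_k)\to\infty$, and $F'(\theta_k)$ is eventually a nonzero constant.*

*Proof.* **Step 1: The oscillation.** Choose $\kappa$ with $\kappa_pa'/a<\kappa<\kappa_p$. There is a smooth $1$-periodic function $\Psi$ with
$$
\Psi(0)=0,\qquad|\Psi^{(p)}|\le1,\qquad\int_0^1\Psi\,dt=\kappa .
$$
Indeed, let $s$ be the median of $\mathcal B_p$. The function $(-1)^p\operatorname{sign}(\mathcal B_p-s)$ has mean zero. Mollify it, and take its periodic $p$-th primitive vanishing at $0$. By (4.5) on $[0,1]$, the mean of this primitive tends to $\int_0^1|\mathcal B_p-s|=\kappa_p$ as the mollification is removed. Multiplication by a constant in $(0,1]$ makes the mean equal to $\kappa$.

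**Step 2: The orbit.** Let $\Gamma=U'+U$. It equals $z_0$ near $0$ and $z_1$ near $[T,\infty)$. Prescribe
$$g_k=-\frac\delta h\,\Gamma(\delta k),$$
and define $u_k,r_k,\theta_k$ by (4.1) with $\theta_0=0$. Then $u_k=(1-\delta)u_{k-1}+\delta\Gamma(\delta k)$.

The error $e_k=u_k-U(\delta k)$ satisfies $e_0=O(\delta)$ and $e_k=(1-\delta)e_{k-1}+O(\delta^2)$. Hence $u_k=U(\delta k)+O(\delta)$ uniformly in $k$. In the initial phase $u_k=z_0(1-\beta^{k+1})$. So all $u_k$ are positive, and $\theta_k$ increases.

Fix $\tau_0>0$ such that $\Gamma=z_0$ and $\lambda=0$ on $[0,2\tau_0]$. Let $I=[\tau_0/\delta,T/\delta]$ if $\iota=1$, and $I=[\tau_0/\delta,\infty)$ if $\iota=0$. Up to the right end of $I$ we have $r_k=R(\delta k)+O(\delta)$.

Induction in the recurrences gives $\Delta^ju_k=O(\delta^j)$ and $\Delta^jr_k=O(\delta^j)$. By (4.4), the interpolating curve satisfies, on $I$ and within bounded distance of it,

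$$
x'(t)=h\big((RU)(\delta t)+O(\delta)\big),\qquad x^{(j+1)}(t)=O(h\delta^j)\quad(1\le j\le p). \tag{6.2}
$$

In particular, $x'/h$ is bounded below there by a positive constant.

**Step 3: The objective.** For $t\in I$, define

$$
F'(x(t))=\frac\delta h\Big(-\Gamma(\delta t)+\frac{a'}\kappa\,(\lambda R^pU^p)(\delta t)\,\Psi(t)\Big). \tag{6.3}
$$

To the left of $x(I)$ put $F'=-\delta z_0/h$, and normalize $F(0)=1$. These definitions join smoothly. Since $\Psi$ vanishes at the integers, $F'(\theta_k)=g_k$ up to the right end of $I$. The prescribed sequence is therefore the true orbit in this range.

Apply the operator $\frac1{x'}\frac d{dt}$ to (6.3) $j$ times. By (6.2), each derivative that does not fall on $\Psi$ produces a factor $O(\delta)$. Hence
$$
F^{(j+1)}(x(t))=\frac\delta{h^{j+1}}\Big(\frac{a'}\kappa\big(\lambda(RU)^{p-j}\big)(\delta t)\,\Psi^{(j)}(t)+O(\delta)\Big),\qquad1\le j\le p .
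$$
For $j<p$ this is $O(h)$, by (4.2). For $j=p$ its absolute value is at most $L_p\frac{\kappa_pa'}{\kappa a}+O(\delta)<L_p$. So all derivative bounds hold for small $h$.

Differentiating (6.1) gives $\Phi'=-\Gamma RU+a'\lambda(RU)^{p+1}$. Multiplying (6.3) by $x'$ and integrating over one step, we get

$$
F(\theta_{k+1})-F(\theta_k)=\delta\,\Phi'(\delta k)+O(\delta^2). \tag{6.4}
$$

The same formula holds in the initial affine phase. Thus $F(\theta_k)=\Phi(\delta k)+O(\delta)$ for $\delta k\le T$. Between consecutive iterates $F$ varies by $O(\delta)$, so $F>m$ on $(-\infty,x(T/\delta)]$.

**Step 4: The final phase.** If $\iota=0$, then $\Phi'=z_1^2(a'z_1^{p-1}-1)>0$ on $[T,\infty)$. By (6.4), $F$ stays above $m$ and tends to infinity along the orbit, while $g_k=-\delta z_1/h$ eventually. This proves (2).

If $\iota=1$, fix a smooth $V\ge0$ with $V(0)=0$ and $V(s)=|s|$ for $|s|\ge1$. To the right of $x(I)$ put
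$$
F(\theta)=m+\frac{\delta z_1}h\,V(\theta-\theta^\sharp),
$$
where $\theta^\sharp>x(T/\delta)+1$ is chosen to make $F$ continuous. This is possible because $\Phi(T)>m$ and $\delta/h\to0$. The resulting $F$ is smooth and coercive, has minimum $m$, and obeys the derivative bounds. Monotonicity of $r_k$ gives $r^*\le R(T)+O(\delta)$.

Along the prescribed sequence, $u_k\to z_1$. So $r_k\to0$ geometrically and $\theta_k$ converges. On a line of slope $-\delta z_1/h$, its total descent after time $T/\delta$ is
$$
\sum_{\delta k\ge T}\delta z_1r_{k+1}u_k=\sum_{\delta k\ge T}\frac{z_1}{u_k}(r_k-r_{k+1})=R(T)+O(\delta).
$$
If $\Phi(T)-R(T)>m$, the sequence and its limit therefore stay in the affine part $\theta<\theta^\sharp-1$. It is then the true orbit for all $k$, and (1) follows. ∎

### 6.2. Completion of the proofs

*Proof of Theorem 3.1, concluded.* Let $\varrho(a)<\rho<1$. If $a>a_p$, we take $\rho$ so small that $\mathcal E_a(\rho)>\rho$, as Proposition 2.2(2) allows.

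By continuous dependence there are $a'<a$ and $\zeta>0$ such that the solution of
$$
Y'=1-G_{a'}(r,Y),\qquad Y(1)=1-m-2\zeta
$$
is positive on $[\rho,1]$. If $a>a_p$, we can also ensure that $Y(\rho)>\rho$.

Let $z_*(r)$ be the smallest maximizer in the definition of $G_{a'}(r,Y(r))$. It is measurable and lies below the continuous positive function $\bar z=\sqrt{2Y/r}$. We can therefore approximate $z_*$ and the constant $1$, in $L^1(\rho,1)$, by smooth functions $z$ and $\hat\lambda$ on $[\rho,1)$ with $0<z\le\bar z$ and $0\le\hat\lambda\le1$.

By changing them on arbitrarily short intervals, we arrange the following:

- $\hat\lambda$ vanishes near both endpoints.
- Near $\rho$, the function $z$ is a constant $z_1\le\sqrt{2\zeta}$.
- Near $1$, the function $z$ is given by $z(R(\tau))=1-e^{-\tau}$, where $R'=-(1-e^{-\tau})^2R$ and $R(0)=1$.

Extend $z$ by $z_1$ and $\hat\lambda$ by $0$ below $\rho$. Continue $R$ by $R'=-z(R)^2R$. Set $U=z(R)$ and $\lambda=\hat\lambda(R)$, and define $T$ by $R(T)=\rho$. These functions meet the requirements of Section 6.1 with $\iota=1$.

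Changing variables in (6.1), with $r=R(\tau)$, gives
$$
\Phi-m=1-m-\tfrac12rz(r)^2-\int_r^1\Big(1+\tfrac12z^2-a'\hat\lambda\,s^pz^{p-1}\Big)ds .
$$
With $(z_*,1)$ in place of $(z,\hat\lambda)$, the integral would equal $Y(1)-Y(r)$. So, for a close enough approximation,
$$
\Phi-m\ge Y(r)+\zeta-\tfrac12rz(r)^2\ge\zeta\qquad\text{on }[0,T].
$$
At the endpoint, the choice of $z_1$ gives $\Phi(T)-m\ge Y(\rho)$.

Lemma 6.1(1) now yields $\limsup_{\beta\to1}\underline r(\beta)\le\rho$. Letting $\rho\downarrow\varrho(a)$ completes part (1). If $a>a_p$, then $\Phi(T)-R(T)\ge m+Y(\rho)-\rho>m$, and the same lemma gives part (3).

Since the admissible step sizes form an interval, parts (2) and (3) imply (3.1). ∎

*Proof of Theorem 3.3(2).* Since $a>a_p^\circ$, we can choose $a'<a$ and $0<z_1<\sqrt{2-2m}$ with $a'z_1^{p-1}>1$. Take $T$ so small that $1-\frac12z_1^2-Tz_1^2>m$. Choose $U\le z_1$ and $\lambda$ as in Section 6.1, with $\iota=0$. Then $\Phi>m$ on $[0,T]$ by (6.1), and Lemma 6.1(2) applies. ∎

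## 7. Discussion

For momentum close to $1$, the worst-case behavior of AGEM is governed by the scalar equation (2.3). This equation keeps the quartic dissipation of the continuous model and adds the largest error that sampling the gradient along the orbit can conceal. It gives the step size threshold and the least possible limit of the energy. It also shows that the energy variable improves on the frozen iteration for every energy ratio when $p\ge3$ is odd, but not when $p\le2$.

The results have the following limits.

- For even $p\ge4$ the exponent is sharp, but the constant is determined only up to the factor $\nu_p^{2/(p+1)}$.
- All statements are asymptotic as $\beta\to1$, with $F^*/F_0$ and the bounds $L_j$ fixed.
- The threshold is a worst case over a class. We do not claim that the safe step sizes of an individual objective form an interval, as conjectured for AEGD in [13].
- The stalled orbits of Section 6 end with an optimality gap of order one, but their limiting gradient is only of order $h^p$.

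The exact threshold for convex objectives and for the element-wise form of AGEM is not settled here.
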